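# Minimax Online Ensemble Forecasting: Error Growth Sets the Cost of Lead Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—An ensemble system forecasts each date many times, at decreasing lead times, before one observation verifies all of these forecasts. Online methods that combine the ensemble members usually treat the lead times as related tasks whose labels arrive late. We determine the exact minimax squared loss of this problem against linear combinations of bounded norm, for every number of lead times, every weighting of them, and every error-growth curve of the ensemble. The value is attained by a closed-form algorithm called *RIGEL*, which learns from the revisions of its own forecasts. We also determine the exact value for methods that train only on verified forecasts, a class that includes online learning with restart. Those methods pay for a delay of $t$ steps at lead time $t$. In the leading term of the optimal regret over the forecast window, $t$ is replaced by an effective delay, which stays bounded when errors grow or saturate geometrically. The same law holds asymptotically, within a factor of four, for every bounded class of nonlinear models with finite sequential complexity. For bounded data, a variant that is not told the error-growth curve is optimal within a factor logarithmic in the number of lead times.

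**Index Terms**—Online learning, multi-task learning, ensemble forecasting, temporal-difference learning, minimax regret.

## 1 Introduction

Weather and hydrological centers run ensembles of numerical models over a moving window of $T$ future dates. The member forecasts must be combined into one prediction for each lead time, and the combination must be learned while the system operates. Xu, Tan, Zhou and Luo [1] formulated this as online multi-task learning with partially observed data. Their ORION framework couples the weights of neighboring lead times and replays its recent updates whenever an observation arrives. It performs well on soil moisture data, but its bound on the average loss contains a term that does not vanish. This leaves open how well the problem can be solved, and what is gained by learning the lead times together.

The theory of delayed feedback suggests a pessimistic answer. Let $L_t$ be the cumulative squared error of the best combination at lead $t$, and let $\rho$ bound the size of the correction that a combination can make. Since each forecast waits $t$ steps for its label, the standard guarantee on the regret is

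$$2\rho\sqrt{tL_t}+t\rho^2. \tag{1}$$

This reasoning overlooks that the $T$ tasks have the *same* labels. The error of a long-range forecast is the sum of the revisions made as its date approaches, and each revision is visible after one step. We show that the optimal regret over the window is obtained, in the main cases, by replacing the first $t$ in (1) with the *effective delay*

$$D_t=\frac1{L_t}\Big(\sum_{k=1}^t\sqrt{L_k-L_{k-1}}\Big)^2,\qquad L_0=0. \tag{2}$$

For a nondecreasing curve, $1\le D_t\le t$, and $D_t=t$ only when the squared error grows linearly. Errors of atmospheric models typically grow exponentially and then saturate [2]. To illustrate, if $L_t$ is proportional to $\phi^{-2t}-1$ or to $1-\phi^{2t}$, with $0<\phi<1$, then summing the geometric series gives $D_t\le(1+\phi)/(1-\phi)$. With $\phi=1/2$, a 40-step forecast has an effective delay of at most three steps.

This paper makes four contributions.

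- We find the exact minimax loss of online ensemble forecasting, together with an algorithm that attains it in $O(T^2d)$ operations per step for $d$ ensemble members (Theorem 1).
- We show that the dependence on error growth is the same for nonlinear classes of models (Theorem 2).
- We show that (1) is exactly the best guarantee for methods trained on verified forecasts, however they couple the tasks or replay the data (Theorem 3).
- We give a variant that needs neither the error-growth curve nor the importance of each lead time (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm and its analysis, which Section 5 extends to nonlinear models. Section 6 contains the comparison with existing methods and the variant, and Section 7 concludes.

## 2 Related Work

For a single lead time of one step, Cesa-Bianchi, Long and Warmuth [3] showed that the minimax loss is $(\sqrt L+\rho)^2$ and that the Widrow–Hoff rule attains it. A closely related result is the $H^\infty$ optimality of that rule [4]. Theorem 1 reduces to the result of [3] when $T=1$.

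### 2.1 Online Multi-task Learning and Delayed Feedback

Online multi-task methods relate their tasks through a shared loss [5] or through similar weights [1], [6]. The gain studied here requires no similarity between the weights.

Weinberger and Ordentlich [7] showed that interleaving copies of an undelayed learner is optimal for a fixed delay. Together with [3], this yields (1). Recent bounds for variable delays appear in [8]. Flaspohler et al. [9], motivated by subseasonal forecasting, reduce the cost of delay using hints about the missing feedback. Their bounds depend on the size of the hint errors. The quantity (2) depends on the *increments* of the error curve, so it can be small even when short-range forecasts are no better than long-range ones. Recent multi-horizon methods run a separate learner for each horizon [10] or wait for the whole window to be verified [11]. To our knowledge, the minimax loss under shared verification has not been determined before, even up to constants.

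### 2.2 Temporal-Difference Learning

Learning from the difference between successive forecasts is due to Sutton [12], who used weather prediction as an example. De Asis et al. [13] prove convergence of fixed-horizon versions in Markov models, and Cheikhi and Russo [14] quantify the statistical benefit of temporal differences in Markov chains. The closest worst-case analysis is that of Schapire and Warmuth [15], who give upper and lower bounds for predicting a single discounted sum.

Our algorithm also draws on lagged ensembles [16] and on Nordhaus's principle that efficient forecasts have unpredictable revisions [17]. Choosing a forecast so that a cross term vanishes is the idea of defensive forecasting [18].

## 3 Problem Formulation

There are $N$ dates with observations $y_1,\dots,y_N\in\mathbb R$. Each date $m$ is forecast at every lead $t=1,\dots,T$. On day $m-t$ the ensemble supplies an *input* for this pair, consisting of a baseline $b_{m,t}\in\mathbb R$ and a vector $\mathbf x_{m,t}\in\mathbb R^d$ with $\|\mathbf x_{m,t}\|\le X_t$. For instance, $b_{m,t}$ may be the ensemble mean and $\mathbf x_{m,t}$ the deviations of the members from it.

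On day $n=1-T,\dots,N$, the forecaster receives $y_n$ and that day's inputs, and then issues $f_{n+1,1},\dots,f_{n+T,T}$. Quantities that refer to dates outside $\{1,\dots,N\}$ are omitted. The forecaster's loss at lead $t$ is

$$\hat L_t=\sum_m(y_m-f_{m,t})^2 .$$

It competes with weight vectors $\mathbf u_1,\dots,\mathbf u_T$ of norm at most $U$, whose forecasts are

$$c_{m,t}=b_{m,t}+\langle\mathbf u_t,\mathbf x_{m,t}\rangle .$$

We write $\rho_t=UX_t>0$. An *error-growth curve* is a vector $L=(L_1,\dots,L_T)$ of positive numbers. A data sequence is *admissible* for $L$ if some such weight vectors satisfy $\sum_m(y_m-c_{m,t})^2\le L_t$ for every $t$. No statistical assumption is made.

Let $\alpha_t\ge0$ be the importance of lead $t$, with $\alpha_T>0$, and put $A_k=\sum_{t\ge k}\alpha_t$. The minimax loss is

$$W=\inf_{\text{forecasters}}\ \sup_{\text{admissible data}}\ \sum_{t=1}^T\alpha_t\hat L_t .$$

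A randomized forecaster is charged its expected loss. We call $W-\sum_t\alpha_tL_t$ the minimax regret relative to $L$.

Finally, set $f_{m,0}=y_m$ and define the *revisions* $r_{m,k}=f_{m,k-1}-f_{m,k}$. Then

$$y_m-f_{m,t}=\sum_{k=1}^tr_{m,k}. \tag{3}$$

**Example 1.** *Let $T=3$ and let date $m$ be a Thursday. The error of Monday's forecast $f_{m,3}$ is not known until Thursday. Its three parts $r_{m,3}$, $r_{m,2}$ and $r_{m,1}$ become known on Tuesday, Wednesday and Thursday. Each part $r_{m,k}$ is known one day after $f_{m,k}$ is issued.*

## 4 RevIsion-Guided Ensemble Learning (RIGEL)

### 4.1 RIGEL for the Squared Loss

The parameters of the algorithm come from the following program, in which $(a)_+=\max(a,0)$:

$$V=\max_{v_1,\dots,v_T\ge0}\ \sum_{k=1}^TA_kv_k^2\qquad\text{s.t.}\qquad\sum_{k=1}^t(v_k-\rho_t)_+^2\le L_t\quad(t=1,\dots,T). \tag{4}$$

Informally, $v_k^2$ is the total squared revision between leads $k$ and $k-1$. Not knowing $\mathbf u_t$ can account for at most $\rho_t$ of each $v_k$, and the remainder must appear in the error of $\mathbf u_t$ itself. We will prove that $W=V$.

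### 4.2 Optimization

In the variables $z_k=v_k^2$, the objective is linear. The function $(\sqrt z-\rho_t)_+^2$ has the continuous nondecreasing derivative $(1-\rho_t/\sqrt z)_+$, which vanishes near zero. Hence (4) is a convex program with a compact feasible set and a strictly feasible point.

Let $v$ be a maximizer, and let $\beta_t\ge0$ be Karush–Kuhn–Tucker multipliers of the $T$ constraints. Since $A_k>0$, no $v_k$ is zero. Define

$$\eta_{k,t}=\min(1,\rho_t/v_k)\in(0,1],\qquad\theta_{k,t}=1-\eta_{k,t}\qquad(k\le t).$$

Stationarity and complementary slackness read

$$\sum_{t\ge k}\beta_t\theta_{k,t}=A_k,\qquad\beta_tL_t=\beta_t\sum_{k\le t}\theta_{k,t}^2v_k^2. \tag{5}$$

In particular, for each $k$ the numbers $\pi_{k,t}=\beta_t\theta_{k,t}/A_k$, $t\ge k$, form a probability vector.

### 4.3 Algorithm

RIGEL keeps a vector $\mathbf w_{k,t}$ for each pair $k\le t$. This vector estimates $\mathbf u_t$ from the revisions $r_{m,k}$ alone. To forecast date $m$ at lead $k$, the algorithm returns to every ensemble already issued for that date and computes

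$$p_{m,k,t}=b_{m,t}+\langle\mathbf w_{k,t},\mathbf x_{m,t}\rangle,\qquad t\ge k. \tag{6}$$

Its forecast is the solution of

$$f_{m,k}=\sum_{t\ge k}\pi_{k,t}\,(p_{m,k,t}+S_{m,k,t}),\qquad S_{m,k,t}=\sum_{j=k+1}^t\theta_{j,t}\,r_{m,j}. \tag{7}$$

The unknown occurs on the right only through $r_{m,k+1}=f_{m,k}-f_{m,k+1}$. Its coefficient there is $\sum_{t>k}\pi_{k,t}\theta_{k+1,t}<1$, so this scalar linear equation has a unique solution.

> **Algorithm 1: RIGEL**
>
> Solve (4) and set every $\mathbf w_{k,t}=\mathbf 0$.
>
> On each day $n$, receive $f_{n,0}=y_n$ and the new inputs. Then, for $k=1,\dots,T$ in this order, put $m=n+k$ and do the following.
>
> 1. *Update.* If $1\le m-1\le N$, the revision $r_{m-1,k}$ has just become known. For all $t\ge k$, add $\eta_{k,t}X_t^{-2}\,r_{m-1,k}\,\mathbf x_{m-1,t}$ to $\mathbf w_{k,t}$.
> 2. *Predict.* If $1\le m\le N$, issue $f_{m,k}$ from (6) and (7).

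Each $\mathbf w_{k,t}$ is updated for date $m-1$ before it is used for date $m$. None of these learners experiences a delay.

#### 4.3.1 Time complexity

Each day requires $O(T^2)$ inner products and vector updates, and each stored sum $S$ gains one term. After (4) has been solved once, the time per day and the memory are both $O(T^2d)$. The cost reported for ORION is $O(T^4d^2)$ per round [1].

### 4.4 Theoretical Analysis of RIGEL

The first lemma is the usual inequality for gradient descent [3].

**Lemma 1.** *For all $k\le t$ and $\|\mathbf u_t\|\le U$,*

$$\sum_m\big[2r_{m,k}(c_{m,t}-p_{m,k,t})-\eta_{k,t}r_{m,k}^2\big]\le\rho_t^2/\eta_{k,t}. \tag{8}$$

*Proof.* Drop the indices and let $\mathbf w'=\mathbf w+\eta X^{-2}r\mathbf x$. Since $\|\mathbf x\|\le X$,

$$\|\mathbf w-\mathbf u\|^2-\|\mathbf w'-\mathbf u\|^2\ge\eta X^{-2}\big[2r(c-p)-\eta r^2\big].$$

The left side telescopes over $m$ to at most $U^2$. □

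**Lemma 2.** *Let $y=f_0,f_1,\dots,f_t$, $c$, $p_k$ and $\theta_k$ be real numbers. Put $r_k=f_{k-1}-f_k$, $\eta_k=1-\theta_k$ and $S_k=\sum_{j=k+1}^t\theta_jr_j$. With sums over $k=1,\dots,t$,*

$$\begin{aligned}&(y-c)^2+\sum_k\theta_k\big[2r_k(c-p_k)-\eta_kr_k^2\big]\\&\qquad=(y-c-S_0)^2+\sum_k\theta_kr_k^2+2\sum_kr_k\big[\theta_k(f_k-p_k-S_k)+S_k\big].\end{aligned}$$

*Proof.* Subtracting $(y-c-S_0)^2$ from the left side eliminates $c$ and leaves

$$2\sum_k\theta_kr_k(y-p_k)-S_0^2-\sum_k\theta_k\eta_kr_k^2 .$$

Because $y-p_k=(f_k-p_k)+r_k+\sum_{j<k}r_j$, the first term equals

$$2\sum_k\theta_kr_k(f_k-p_k)+2\sum_k\theta_kr_k^2+2\sum_kr_kS_k .$$

Also $S_0^2=\sum_k\theta_k^2r_k^2+2\sum_k\theta_kr_kS_k$. Collect terms, using $2\theta_k-\theta_k^2-\theta_k\eta_k=\theta_k$. □

For the lower bounds we use *episodic data*. The dates are divided into consecutive episodes of length $T$, and episode $s$ receives an independent uniform sign $\varepsilon_s$. Its $k$-th date has the observation $\varepsilon_sh_{s,k}$ and the following inputs.

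- At leads $t<k$, the baseline equals the observation and $\mathbf x=\mathbf 0$.
- At leads $t\ge k$, the baseline is zero.

The numbers $h_{s,k}$, and the vectors $\mathbf x$ at leads $t\ge k$, may depend only on $\varepsilon_1,\dots,\varepsilon_{s-1}$.

**Lemma 3.** *On episodic data, every forecaster has*

$$\mathbb E\sum_t\alpha_t\hat L_t\ge\sum_kA_k\sum_s\mathbb E\,h_{s,k}^2 .$$

*Proof.* A forecast for the $k$-th date of episode $s$ at a lead $t\ge k$ is issued by day $(s-1)T$. By then the forecaster has seen only data of earlier episodes and inputs of the second kind from episode $s$. These are determined by $\varepsilon_1,\dots,\varepsilon_{s-1}$. Conditionally on those signs, the expected squared error is therefore at least $h_{s,k}^2$. □

**Theorem 1.** *For all $N\ge T$, $d\ge1$, and all $\alpha$, $L$ and $\rho_1,\dots,\rho_T$ as in Section 3,*

$$W=\max\Big\{\sum_{k=1}^TA_kv_k^2\ :\ v\ge0,\ \ \sum_{k=1}^t(v_k-\rho_t)_+^2\le L_t\ \text{ for all }t\Big\},$$

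*and RIGEL attains this value. The value is unchanged if admissibility also requires $\mathbf u_1=\dots=\mathbf u_T$.*

*Proof. Upper bound.* Fix a date and suppress the index $m$. Apply Lemma 2 to each lead $t$, discard the first square on its right side, multiply by $\beta_t$ and sum over $t$. By (5),

$$\begin{aligned}&\sum_t\beta_t\Big\{(y-c_t)^2+\sum_{k\le t}\theta_{k,t}\big[2r_k(c_t-p_{k,t})-\eta_{k,t}r_k^2\big]\Big\}\\&\quad\ge\sum_kA_kr_k^2+2\sum_kr_k\Big\{\sum_{t\ge k}\beta_t\theta_{k,t}(f_k-p_{k,t}-S_{k,t})+\sum_{t\ge k}\beta_tS_{k,t}\Big\}.\end{aligned}$$

In the last braces, the first sum is zero by (7). By (5), the second is

$$\sum_{j>k}r_j\sum_{t\ge j}\beta_t\theta_{j,t}=\sum_{j>k}A_jr_j .$$

Using (3), the right side of the inequality thus equals

$$\sum_kA_kr_k^2+2\sum_{k<j}A_jr_kr_j=\sum_t\alpha_t\Big(\sum_{k\le t}r_k\Big)^2=\sum_t\alpha_t(y-f_t)^2 .$$

Sum over the dates. Admissibility and Lemma 1 give

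$$\sum_t\alpha_t\hat L_t\le\sum_t\beta_t\Big(L_t+\sum_{k\le t}\theta_{k,t}\,\rho_t^2/\eta_{k,t}\Big).$$

Whenever $\theta_{k,t}>0$ we have $\rho_t=\eta_{k,t}v_k$. So, by (5), this bound equals

$$\sum_t\beta_t\sum_{k\le t}\theta_{k,t}(\theta_{k,t}+\eta_{k,t})v_k^2=\sum_kA_kv_k^2=V .$$

*Lower bound.* Use one episode with $h_{1,k}=v_k$, and set all later data to zero. Fix a unit vector $\mathbf e$. For $t\ge k$ take $\mathbf x_{k,t}=\min(v_k,\rho_t)\,\mathbf e/U$, which has norm at most $X_t$. The common weight vector $\mathbf u_t=\varepsilon_1U\mathbf e$ has loss $\sum_{k\le t}(v_k-\rho_t)_+^2\le L_t$ at lead $t$, so the data are admissible for both signs. By Lemma 3, one of the two signs forces a loss of at least $V$. □

The last assertion of the theorem means that no smoothness assumption across lead times lowers the minimax loss.

The lower bound does not depend on having one large event. If $d\ge J$ and $N\ge JT$, take $J$ episodes with $h_{s,k}=v_k/\sqrt J$, use the $s$-th coordinate vector as $\mathbf e$ in episode $s$, and let $\mathbf u_t=U(\varepsilon_1,\dots,\varepsilon_J)/\sqrt J$. This forces the same loss $V$.

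The upper bound also holds for observations in a Hilbert space. Each $\mathbf x_{m,t}$ is then a linear map from $\mathbb R^d$ of operator norm at most $X_t$, the update applies its adjoint to the revision, and products become inner products. This covers spatial fields. It also covers the continuous ranked probability score, which is the squared $L^2$ distance between distribution functions.

### 4.5 Effect of Error Growth

Suppose that $\rho_t=\rho$ for all $t$, and write $\Delta_k=L_k-L_{k-1}$. For nondecreasing $L$, let

$$F=\sum_kA_k\big(\sqrt{\Delta_k}+\rho\big)^2=\sum_t\alpha_t\big(L_t+2\rho\sqrt{D_tL_t}+t\rho^2\big).$$

**Corollary 1.**

*(a) If all $\Delta_k>0$ and $A_k(1+\rho/\sqrt{\Delta_k})$ is nonincreasing in $k$, then $W=F$. This holds for every $\alpha$ if the $\Delta_k$ are nondecreasing. If all $\alpha_t>0$, it holds for every sufficiently large multiple of any strictly increasing curve.*

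*(b) If all $\alpha_t=1$ and $L$ is nondecreasing, then $F\le W\le F+T^3\rho^2$.*

*(c) If $\alpha=(0,\dots,0,1)$, then $W=\sum_k\big(\breve\Delta_k^{1/2}+\rho\big)^2$, where the $\breve\Delta_k$ are the increments of the greatest convex minorant of $L_0,\dots,L_T$.*

*Proof.* The lower bounds come from the feasible points $v_k=\Delta_k^{1/2}+\rho$ and $v_k=\breve\Delta_k^{1/2}+\rho$.

For the upper bounds, take $\omega_k>0$ such that $C_k=A_k(1+\rho/\omega_k)$ is nonincreasing, and put $C_{T+1}=0$. Every $v_k\ge0$ satisfies

$$v_k^2\le(1+\rho/\omega_k)(v_k-\rho)_+^2+\rho(\omega_k+\rho).$$

Summation by parts against the constraints of (4) gives

$$V\le\sum_t(C_t-C_{t+1})L_t+\sum_kA_k\rho(\omega_k+\rho),$$

and the first sum equals $\sum_kC_k\Delta_k$.

For (a), take $\omega_k=\sqrt{\Delta_k}$. For (b), take $\omega_k=\sqrt{\Delta_k}+T\rho$. Then $C_{k+1}\le A_{k+1}+1\le C_k$, and the bound is at most $F+T\rho^2\sum_kA_k$. For (c), take $\omega_k=\breve\Delta_k^{1/2}$. Then $C_t>C_{t+1}$ only where the minorant touches $L$, so the first sum equals $\sum_kC_k\breve\Delta_k$. □

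Part (c) shows that short lead times are useful auxiliary tasks even when only the longest one matters. In that case geometric growth of the error still gives a bounded effective delay. The gain from saturation, in contrast, is a gain in the loss summed over the window.

## 5 RIGEL for Nonlinear Models

Let $\mathcal G$ be any class of functions from a set $\mathcal X$ to $[-1,1]$. We assume that all of them vanish at some input, denoted $\mathbf 0$, which represents an ensemble without spread. The competing forecasts are now $c_{m,t}=b_{m,t}+g_t(x_{m,t})$ with $g_t\in\mathcal G$. Let $W_{\mathcal G}(L)$ be the minimax loss when the number of dates is unrestricted.

A *tree* is a finite sequence of pairs $(x_s,a_s)\in\mathcal X\times\mathbb R$, where the $s$-th pair is a function of independent uniform signs $\varepsilon_1,\dots,\varepsilon_{s-1}$. Put

$$M=\sup_{g\in\mathcal G}\sum_s\varepsilon_sa_sg(x_s),\qquad Q=\sum_sa_s^2 .$$

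Let $\kappa$ be the supremum of $\mathbb EM$ over trees with $Q\le1$ on every path. This is a weighted form of sequential Rademacher complexity [19], and it does not involve lead times. Assume $0<\kappa<\infty$. The next lemma uses the Burkholder method of Foster, Rakhlin and Sridharan [20].

**Lemma 4.** *For every $\eta>0$ there is a rule that chooses $p_m$ from $x_1,r_1,\dots,x_{m-1},r_{m-1},x_m$ and guarantees, for all $g\in\mathcal G$,*

$$\sum_m\big[2r_m(g(x_m)-p_m)-\eta r_m^2\big]\le16\kappa^2/\eta .$$

*Proof.* We first show that every tree satisfies $\mathbb E[2M-Q]\le8\kappa^2$. We split its steps into groups and bound $M$ by the sum of the suprema over the groups.

Each step with $|a_s|>4\kappa$ forms its own group, with conditional expected supremum at most $\kappa|a_s|\le a_s^2/4$. Let $Q'$ be the sum of $a_s^2$ over the other steps. Divide those steps greedily into consecutive blocks on which $\sum a_s^2\le16\kappa^2$. Any two consecutive blocks together exceed this limit, so there are at most $1+Q'/(8\kappa^2)$ blocks. Whether a block starts at step $s$ is determined by earlier signs, and given those signs its expected supremum is at most $4\kappa^2$. Altogether $\mathbb EM\le4\kappa^2+\mathbb EQ/2$, as required.

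For a bounded function $h:\mathcal G\to\mathbb R$, define

$$\Psi(h)=\sup_{\text{trees}}\mathbb E\Big[\sup_g\Big(h(g)+2\sum_s\varepsilon_sa_sg(x_s)\Big)-Q\Big].$$

Then $\sup h\le\Psi(h)\le\sup h+8\kappa^2$. In round $m$, let $\varphi(r)$ be the value of $\Psi$ at the function

$$g\mapsto2\sum_{i<m}r_ig(x_i)+2rg(x_m).$$

The function $\varphi$ is finite and convex. Choose $p_m$ so that $2p_m$ is a subgradient of $\varphi$ at zero. Joining two trees under the root $(x_m,r)$ shows that $\varphi(r)+\varphi(-r)\le2\varphi(0)+2r^2$. Since $\varphi(-r)\ge\varphi(0)-2p_mr$, it follows that

$$\varphi(r)\le\varphi(0)+2p_mr+2r^2 .$$

Telescoping over $m$ proves the lemma for $\eta=2$. For general $\eta$, apply the same rule to the numbers $\eta r_m/2$. □

**Theorem 2.** *For every $L$, the loss $W_{\mathcal G}(L)$ is at most the value of (4) with $\rho_t=4\kappa$. Moreover, let all $\alpha_t>0$, let $0=e_0<e_1<\dots<e_T$, and put $\Gamma=\sum_kA_k\sqrt{e_k-e_{k-1}}$. As $\lambda\to\infty$,*

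$$(2-o(1))\,\kappa\Gamma\sqrt\lambda\ \le\ W_{\mathcal G}(\lambda e)-\lambda\sum_t\alpha_te_t\ \le\ (8+o(1))\,\kappa\Gamma\sqrt\lambda .$$

*Proof.* The upper bound in Theorem 1 uses linearity only through (8). Replace each $\mathbf w_{k,t}$ by a copy of the rule in Lemma 4 with parameter $\eta_{k,t}$, and add the baseline to its output. This proves the first assertion, and Corollary 1(a) gives the upper estimate.

For the lower estimate, fix $\delta>0$. Choose a tree of depth $J$ with $Q\le1$, and a function $g\in\mathcal G$ depending on its signs, so that $M_g=\sum_s\varepsilon_sa_sg(x_s)$ has mean at least $\kappa-\delta$. Let $\Delta_k=\lambda(e_k-e_{k-1})$ and $\sigma_k=\sqrt{\Delta_k}-\sqrt J$, which is positive for large $\lambda$.

In episodes $s=1,\dots,J$, take $h_{s,k}=\sigma_ka_s$, with the input $x_s$ at all leads $t\ge k$. At each such lead, the total loss of $g$ on the $k$-th dates is

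$$\ell_k=\sum_{s\le J}\big(\sigma_k\varepsilon_sa_s-g(x_s)\big)^2\le(\sigma_k+\sqrt J)^2=\Delta_k .$$

Add a final episode with inputs $x=\mathbf 0$ and $h_{J+1,k}=\sqrt{\Delta_k-\ell_k}$. The loss of $g$ at lead $t$ is now exactly $\lambda e_t$, so the data are admissible. Furthermore,

$$\sum_{s\le J+1}h_{s,k}^2=\sigma_k^2Q+\Delta_k-\ell_k\ge\Delta_k+2\sigma_kM_g-J .$$

Apply Lemma 3, let $\lambda\to\infty$, and then let $\delta\to0$. □

The regret therefore separates, up to a factor of four, into the complexity of the model class and a function of the error-growth curve.

## 6 Theoretical Evaluation

We return to linear combinations.

### 6.1 Performance Comparison with Supervised Methods

Call a forecaster *supervised* if its forecasts on day $n$ depend only on that day's inputs and on the observations and inputs for dates $m\le n$. It may couple the tasks and retrain on the verified data in any way. ORION is supervised, because its restarts use only forecasts whose observations have arrived. Let $W_{\rm sup}$ be the minimax loss over supervised forecasters, with $N$ and $d$ unrestricted.

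**Theorem 3.** *If $L_t$ and $\rho_t$ are nondecreasing in $t$, then*

$$W_{\rm sup}=\sum_t\alpha_t\big(L_t+2\rho_t\sqrt{tL_t}+t\rho_t^2\big).$$

*Proof.* Put $\Lambda_t=(\sqrt{L_t}+\rho_t\sqrt t)^2$, $\Lambda_0=0$ and $\mu_t=\rho_t\sqrt{t/\Lambda_t}\in(0,1)$.

*Upper bound.* Following [7], split the dates for lead $t$ by their residue modulo $t$. On each class run the update of Lemma 1 with $f=p$, $r=y-f$ and $\eta=\mu_t$. This forecaster is supervised. Lemma 2 with one revision gives

$$(1-\mu_t)r^2\le(y-c)^2+(1-\mu_t)\big[2r(c-p)-\mu_tr^2\big].$$

Summing over the dates of all $t$ classes yields $\hat L_t\le L_t/(1-\mu_t)+t\rho_t^2/\mu_t=\Lambda_t$.

*Lower bound.* Let $P$ be divisible by $1,\dots,T$, and take $T$ consecutive segments of $P$ dates. In segment $k$ let $y_m=\varepsilon_ma_k$, where the $\varepsilon_m$ are independent uniform signs and $a_k^2=(\Lambda_k-\Lambda_{k-1})/P$.

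At leads $t<k$, set $b_{m,t}=y_m$ and $\mathbf x_{m,t}=\mathbf 0$. For each lead $t\ge k$, cut the segment into blocks of $t$ consecutive dates. Give each block $B$ of each lead its own coordinate vector $\mathbf e_B$ and its own independent uniform sign $\zeta_B$. For $m\in B$, set $b_{m,t}=0$ and $\mathbf x_{m,t}=X_t\varepsilon_m\zeta_B\mathbf e_B$.

Let $\mathbf u_t$ have the coordinate $\mu_ta_k\zeta_B/X_t$ for each lead-$t$ block $B$ in a segment $k\le t$, and zeros elsewhere. Then $\|\mathbf u_t\|^2=\mu_t^2\Lambda_t/(tX_t^2)=U^2$, and its loss is $(1-\mu_t)^2\Lambda_t=L_t$. So the data are admissible.

Fix a date $m$ in a segment $k\le t$, and let $B$ be its lead-$t$ block. Reverse both $\varepsilon_m$ and $\zeta_B$. This preserves the distribution of the data and the input for $(m,t)$, and it reverses $y_m$. The only inputs that change are those for date $m$ at other leads and those for other dates of $B$ at lead $t$. None of them is issued on day $m-t$, and all concern dates after $m-t$. A supervised forecast $f_{m,t}$ is therefore unchanged, so $\mathbb E(y_m-f_{m,t})^2\ge a_k^2$. Summing over the dates gives $\mathbb E\hat L_t\ge\Lambda_t$. □

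Long sequences are needed only for the exact constant. With $P=T$ and one shorter block allowed per segment and lead, the number of blocks at most doubles. The same lower bound then holds on $T^2$ dates with $\rho_t/\sqrt2$ in place of $\rho_t$.

Theorem 3 and Corollary 1(a) differ exactly by the replacement of $t$ with $D_t$ in the leading term. Take equal importances and a large multiple of either geometric curve from Section 1, with $\phi$ fixed. Then every supervised method has a worst-case regret larger than that of RIGEL by a factor of order $\sqrt T$.

### 6.2 A Variation for Unknown Error Growth

RIGEL is tuned to $L$ and $\alpha$. The following variation uses neither.

**Theorem 4.** *Suppose that all observations and baselines lie in $[0,1]$, and that $\rho_t=\rho\ge1$ for all $t$. Let $H=\sqrt{2\mathrm e\ln(3T)}$. There is a forecaster, using $O(T^2d)$ operations per day, such that simultaneously for every $\alpha$ and every nondecreasing $L$ for which the data are admissible,*

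$$\sum_t\alpha_t(\hat L_t-L_t)\le81(1+H)^2\Big(V-\sum_t\alpha_tL_t\Big).$$

*Proof.* We use two standard facts.

- **(i)** On the ball of radius $U$, projected gradient steps of size $\sqrt2\,U(\sum_{i\le m}\|\mathbf g_i\|^2)^{-1/2}$ have regret at most $2\sqrt2\,U(\sum_m\|\mathbf g_m\|^2)^{1/2}$ on linear losses with gradients $\mathbf g_m$ [21, Ch. 4].
- **(ii)** If $\nu\ge2$ and $\sum_i(Z_i)_+^{\nu-1}g_i\le0$, then $\|(Z+g)_+\|_\nu^2\le\|Z_+\|_\nu^2+(\nu-1)\|g\|_\nu^2$ [22, Sec. 2.1].

*The forecaster.* Keep the schedule of Algorithm 1. Update $\mathbf w_{k,t}$ by (i), with gradients $-r_{m,k}\mathbf x_{m,t}$. To choose $f_{m,k}$, form the vector $z\in[-1,1]^{3T}$ with the coordinates

$$\frac{p_{m,k,t}-f_{m,t}}{2\rho},\qquad f_{m,k}-f_{m,t},\qquad f_{m,t}-f_{m,k}\qquad(t\ge k),$$

padded with zeros. It is an affine function of $f_{m,k}\in[0,1]$. Let $Z$ be the sum, over earlier dates $m'$, of $r_{m',k}$ times the corresponding vector. Put $\nu=2\ln(3T)$ and $\psi=\sum_i(Z_i)_+^{\nu-1}z_i$.

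Choose $f_{m,k}$ to be a root of $\psi$ in $[0,1]$. If there is none, choose $1$ when $\psi>0$ and $0$ when $\psi<0$. In every case $r_{m,k}\psi\le0$, because $f_{m,k-1}\in[0,1]$.

*Its loss.* Let $q_k=(\sum_mr_{m,k}^2)^{1/2}$. Since $(3T)^{2/\nu}=\mathrm e$, fact (ii) shows that each coordinate of $Z$ ends at most $Hq_k$. By (i), $\sum_mr_{m,k}(c_{m,t}-p_{m,k,t})\le3\rho q_k$. For each date, (3) gives

$$(y-f_t)^2-(y-c_t)^2\le2\sum_{k\le t}r_k(c_t-f_t),\qquad(y-f_t)^2=\sum_{k\le t}\big[r_k^2+2r_k(f_k-f_t)\big].$$

Summing over the dates, we obtain

$$\hat L_t\le L_t+(6+4H)\rho\sum_{k\le t}q_k,\qquad\Big|\hat L_t-\sum_{k\le t}q_k^2\Big|\le2H\sum_{k\le t}q_k .$$

With $R=3\rho(1+H)$ and $a_k=|q_k-R|$, these imply

$$\sum_{k\le t}a_k^2\le L_t+tR^2,\qquad\hat L_t\le\sum_{k\le t}(a_k+2R)^2. \tag{9}$$

*Comparison with (4).* Define nonnegative $\sigma_k$ and $\xi_k$ successively by

$$\sigma_k^2=\min\Big(a_k^2,\ L_k-\sum_{j<k}\sigma_j^2\Big),\qquad\xi_k^2=a_k^2-\sigma_k^2 .$$

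This is possible because $L$ is nondecreasing, and it ensures $\sum_{k\le t}\sigma_k^2\le L_t$. If $j\le t$ is the last index with $\xi_j>0$, then $\sum_{k\le j}\sigma_k^2=L_j$. Hence (9) gives $\sum_{k\le t}\xi_k^2\le tR^2$, and so $\sum_{k\le t}\xi_k\le tR$. Expanding the second inequality of (9) with $a_k\le\sigma_k+\xi_k$ yields

$$\hat L_t\le\sum_{k\le t}(\sigma_k+3R)^2 .$$

Finally, let $K=3R/\rho=9(1+H)$. The point

$$v_k=\rho+\big(K^{-2}\sigma_k^2+(1-K^{-2})\Delta_k\big)^{1/2}$$

is feasible in (4). Therefore

$$V\ge K^{-2}\sum_kA_k(\sigma_k+3R)^2+(1-K^{-2})\sum_t\alpha_tL_t\ge\sum_t\alpha_tL_t+K^{-2}\sum_t\alpha_t(\hat L_t-L_t).\qquad\square$$

## 7 Conclusion

We determined the exact minimax squared loss for combining ensemble forecasts over a moving window. Learning the lead times together can reduce the regret by a factor of order $\sqrt T$. The gain comes from their shared observations, and it is measured by the increments of the error-growth curve. Retraining on verified forecasts cannot achieve it, whereas learning from revisions achieves it in full.

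As in [3], the minimax value is taken over all observations consistent with the error curve. If the observations are also bounded and the dimension is fixed, regret logarithmic in $N$ becomes possible, and its dependence on error growth is not settled here. Exact values for the $\epsilon$-insensitive and single-quantile losses of [1] also remain open.
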